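\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{Broadcasting with random node faults and unbounded fan-in:\\
the delay is unbounded but at most triply logarithmic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One node of a complete network on $N$ nodes has to pass a piece of information to all the working nodes. The nodes work independently with a fixed probability $0<p<1$, and each informed node can send one message per time unit. Grinshpon and Gurel-Gurevich showed that the optimal time is $(1+o(1))\log_{1+p}N$. About $\log_{1+p}N$ time units are needed just to reach a constant fraction of the nodes. How much longer does it take to reach the last one?

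We show that $O(\log\log\log N)$ additional time units suffice with high probability, provided that messages may be long and that a node can read any number of them at once. We also show that the additional time is unbounded: for every algorithm it grows at least like the inverse Ackermann function. Finally, we prove that Barak's cyclic algorithm, whose additional time is of order $\log N$, is asymptotically optimal among non-adaptive algorithms.
\end{abstract}

\section{Introduction and results}

Consider $N$ nodes, every two of them connected. One node, the \emph{source}, holds a piece of information. Each of the others is \emph{active} independently with probability $p$, where $0<p<1$ is fixed, and nobody knows in advance which ones are. In each time unit, or \emph{step}, every informed node may send one message, and an active node becomes informed when it receives one. The nodes know $N$, $p$ and each other's names. There is no limit on the length of a message, nor on the \emph{fan-in}, the number of messages that a node reads in one step. Our algorithm uses both of these freedoms. We want all active nodes to be informed with high probability, meaning with probability tending to $1$ as $N\to\infty$.

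The expected number of informed nodes grows by a factor of at most $1+p$ per step, so essentially $\log_{1+p}N$ steps are necessary. We call the time that an algorithm takes beyond $\log_{1+p}N$ its \emph{delay}. Grinshpon and Gurel-Gurevich \cite{GG} found an algorithm with delay $o(\log N)$. It sends messages at random until most active nodes are informed, and then lets short segments of the network make up for the segments that failed.

For algorithms of this kind, $\log\log N$ looks like a barrier. Any fixed set of $c\log N$ nodes is entirely inactive with probability much larger than $1/N$, if $c$ is small, so bursts of that size do occur. A node that discovers such a burst needs about $\log_2\log N$ steps to put $c\log N$ substitutes to work. Our main result is that the delay can be exponentially smaller than this. In the \emph{box algorithm} of Section~\ref{sec:box}, a burst is repaired by many nodes at once. Each of them sees only a small sample of the faults, and they divide the work without consulting each other.

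\begin{thm}\label{upper}
Fix $0<p<1$. With unrestricted message length and fan-in, the box algorithm informs all active nodes, with high probability, within
\[
\log_{1+p}N+O(\log\log\log N)
\]
steps.
\end{thm}

The lower bound of \cite{GG} leaves open the possibility of a bounded delay. We rule it out. Write $f^{(x)}$ for the $x$-fold iterate of $f$, and define the Ackermann functions and their inverse by
\[
A_1(x)=2^x,\qquad A_{j+1}(x)=A_j^{(x)}(x),\qquad
\alpha(N)=\min\{j: A_j(j)\ge N\}.
\]

\begin{thm}\label{lower}
Fix $0<p<1$. For every algorithm, even with unrestricted message length and fan-in, with high probability some active node is still uninformed at time
\[
\log_{1+p}N+\alpha(N)/3 .
\]
\end{thm}

In particular, for every constant $K$ the probability of finishing by time $\log_{1+p}N+K$ tends to $0$. The two theorems do not match, and the exact order of the optimal delay remains open.

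Last, we show that a small delay requires reacting to the faults. An algorithm is \emph{non-adaptive} if the node to which $u$ may write in step $t$ is chosen, for all $u$ and $t$, before the start and independently of the faults. An example is Barak's \emph{cyclic algorithm}, in which a phase of random messages is followed by a phase in which node $i$ writes to $i+1,i+2,\ldots$ modulo $N$. By \cite[Theorem 1.2]{GG}, its running time matches the following bound.

\begin{thm}\label{nonadaptive}
Fix $0<p<1$. Every non-adaptive algorithm needs, with high probability, at least
\[
(1-o(1))\left(\frac1{\log(1+p)}+\frac1{-\log(1-p)}\right)\log N
\]
steps to inform all active nodes.
\end{thm}

\section{Related Works}

Broadcasting by uniformly random messages was analyzed by Frieze and Grimmett \cite{FG} and by Pittel \cite{Pittel}. Doerr and Kostrygin \cite{DK} determined the expected running time of this and many similar processes up to an additive constant. Those results concern given protocols, while ours concern the best possible one. For faulty nodes, Gasieniec and Pelc \cite{GP}, Diks and Pelc \cite{DP} and Doerr, Doerr, Moran and Moran \cite{DDMM} gave algorithms in models where a node takes part in only one call per step. The last two run in time $O(\log N)$. The optimal leading constant in our model is due to \cite{GG}, and we know of no published improvement on the delay $o(\log N)$ obtained there.

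We take from \cite{GG} the plan of a random phase followed by a correction phase, which is credited there to Barak, as well as the use of good and bad segments. Correction phases were developed for practical systems in \cite{HBSD,Kuttler}. Haeupler and Malkhi \cite{HM} spread a rumor in $O(\log\log N)$ rounds in total, but in their model uninformed nodes may act and a node may answer many requests in one round.

Computation with bounded fan-out and unbounded fan-in was studied by MacKenzie and Ramachandran \cite{MR}. Our key step, Lemma~\ref{majority}, computes an approximate majority. Ajtai \cite{Ajtai} showed that this can be done in constant depth when the fan-out is unrestricted. Our difficulty is a different one, namely to deliver the answer to a great many recipients with very small fan-out. We use three standard objects, whose short existence proofs we include: samplers \cite{Zuckerman}, dispersers \cite{Sipser} and superimposed codes \cite{KS}. In the proof of Theorem~\ref{lower}, the device of finding a range of degrees that carries few edges comes from lower bounds for bounded-depth networks and parallel machines \cite{DDPW,CR}.

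\section{Preliminaries}

Throughout, $p$ is fixed, $N$ is large, and constants may depend on $p$. We write $\log$ for the natural logarithm and $[x]$ for $\{1,\ldots,x\}$, and we put
\[
\lambda=\log\log\log N,\qquad m=\lceil\log N\rceil .
\]
The \emph{status} of a node is whether or not it is active. Statuses do not change, uninformed nodes send nothing, and a sender is not told the status of the recipient. Every message carries the information, the name of its sender and the current time. Local computation is free. Each stage of our algorithm is allotted a fixed number of steps, so all participants know when it ends.

\begin{lem}\label{addressed}
Fix an algorithm and all of its random choices. Let $I_t$ consist of the source and the nodes to which a message was addressed in the first $t$ steps. Then $\E|I_t|\le(1+p)^t/p$. Given the first $t$ steps and the statuses in $I_t$, the nodes outside $I_t$ are active independently with probability $p$.
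\end{lem}
\begin{proof}
Reveal the status of a node when it is first addressed. This gives the second claim. It also shows that the expected number of informed nodes at time $j$ is at most $(1+p)^j$. Hence $\E|I_t|\le1+\sum_{j<t}(1+p)^j\le(1+p)^t/p$.
\end{proof}

\begin{lem}\label{rare}
If the probabilities of some independent events add up to at most $e^{-2}$, then the probability that $m$ or more of them occur is at most $N^{-2}$.
\end{lem}
\begin{proof}
The union bound over all $m$-tuples of distinct events gives at most $e^{-2m}$.
\end{proof}

A \emph{crew} of an informed node $u$ is a set of nodes that $u$ knows to be active and that have no other duty at the time. It may contain $u$.

\begin{lem}\label{crew}
A node with a crew of size $x$ can have any $y$ messages delivered to recipients of its choice within $\lceil\log_2\min(x,y)\rceil+\lceil y/x\rceil$ steps.
\end{lem}
\begin{proof}
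The node divides the messages evenly among $\min(x,y)$ nodes, itself and members of the crew. It hands half of these nodes, with their messages, to one node in that half, and both continue recursively. Then everybody sends their share.
\end{proof}

We next explain how crews are formed. Put $\beta=p/8$ and $\rho=p(1-e^{-\beta/2})$. A \emph{unit of order $g$} is a fixed set of $g^2$ nodes, divided into $g$ groups of size $g$. Each group has a fixed \emph{captain}. Suppose that some informed nodes of the unit, which we call \emph{awake}, start the following procedure at the same time.
\begin{enumerate}
\item Every awake node gives its name to its captain. An active captain that collects at least $\rho g/2$ names is \emph{strong}.
\item Each strong captain uses these nodes as a crew to send their list to all the captains. Now all strong captains know each other.
\item If there are at least $\rho g/2$ strong captains, the first of them becomes the \emph{chief}. The union of the lists becomes its crew, and it has its name sent to all nodes of the unit.
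\end{enumerate}
We say that the unit \emph{organizes}. By Lemma~\ref{crew} this takes $O(\log g)$ steps. There is at most one chief. If there is one, then it has a crew of at least $\rho^2g^2/4$ nodes, and every active node of the unit is informed and knows the chief.

Suppose that some nodes are \emph{marked}. Call a unit \emph{rich} if at least $\rho g/2$ of its groups have both a marked captain and at least $\rho g/2$ marked nodes.

\begin{lem}\label{unit}
A rich unit whose marked nodes are all awake gets a chief. If nodes are marked independently with probability at least $\rho$, and $g$ is large, then a unit of order $g$ is rich with probability at least $1-e^{-cg}$, where $c=c(p)>0$.
\end{lem}
\begin{proof}
The first claim follows from the procedure. By Chernoff's bound, each group has the required property with probability at least $\rho-e^{-\rho g/8}\ge3\rho/4$. The groups are independent, so a second application of the bound gives the second claim.
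\end{proof}

Units of order $\log^2N$ never fail, with high probability, but they need time of order $\log\log N$ to organize. We shall cut the network into units of order $(\log\log N)^{O(1)}$ instead. Some of these fail, and the next section shows how to find a substitute for every one that does.

\section{The Covering Scheme}\label{sec:cover}

In this section we work with idealized \emph{agents}. They communicate in \emph{rounds}, and each may send up to $(\log\log N)^{O(1)}$ messages in a round. Later a round will be carried out in $O(\lambda)$ steps.

The first lemma lets a very large number of agents estimate the mean of a string of bits, with no exceptions. Each of them sees a fixed sample, and some samples are bound to be misleading. However, the samples are chosen so that their errors split into local terms. Each local term is known to some agent, and each agent finds only a few terms large enough to need reporting.

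\begin{lem}\label{majority}
Let $s$ be a large integer and let $1\le r\le s^{1/4}$. Suppose that each of $s^{2r}$ agents, called cells, holds a bit. There is a deterministic two-round protocol, with at most $s^{2r}$ further agents called inspectors and $s^r$ agents called outputs, after which every output knows the mean of the bits to within $1/10$, whatever the bits are. Each cell sends $r+1$ messages, each inspector sends at most $s^3$, and the outputs send none.
\end{lem}
\begin{proof}
Put $\epsilon=1/(10r)$. For every word $w$ over $[s]$ of length less than $r$, including the empty word, we choose a partition of $[s^2]$ into sets $P_{w,1},\ldots,P_{w,s}$ of size $s$. Call $w$ \emph{unfair} for a function $\mu:[s^2]\to[0,1]$ if the mean of $\mu$ on some $P_{w,c}$ differs from its mean on $[s^2]$ by more than $\epsilon$. We claim that the partitions can be chosen so that
\begin{equation}\label{fair}
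\text{for every $\mu$, fewer than $s^2$ words are unfair for $\mu$.}
\end{equation}
Choose them uniformly and independently. Round the values of $\mu$ down to multiples of $\epsilon/2$. There are at most $(20r+1)^{s^2}$ rounded functions, and a word that is unfair for $\mu$ has a deviation of more than $\epsilon/2$ for the rounded function. For a given word and a given rounded function, such a deviation has probability at most $2s\,e^{-s/(200r^2)}$, by Hoeffding's inequality for sampling without replacement \cite{Hoeffding}. There are at most $s^r$ words, so \eqref{fair} fails with probability at most
\[
\Bigl((20r+1)\cdot s^r\cdot2s\,e^{-s/(200r^2)}\Bigr)^{s^2}.
\]
Since $r\le s^{1/4}$, this is less than $1$ for large $s$, which proves the claim.

Index the cells by $x\in[s^2]^r$ and the outputs by $y\in[s]^r$. Write $P_i(y)=P_{y_1\ldots y_{i-1},\,y_i}$. Every cell $x$ lies in $P_1(y)\times\cdots\times P_r(y)$ for exactly one $y$, because this condition determines $y_1,y_2,\ldots$ one after the other. There is an inspector $(i,z)$ for every $i\in[r]$ and every $z=(z_{i+1},\ldots,z_r)\in[s^2]^{r-i}$.

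In the first round, cell $x$ sends its bit to the output $y$ just described and to the $r$ inspectors $(i,(x_{i+1},\ldots,x_r))$. Inspector $(i,z)$ then knows the function $\mu_{i,z}$, where $\mu_{i,z}(a)$ is the mean of the bits on $[s^2]^{i-1}\times\{a\}\times\{z\}$.

In the second round, inspector $(i,z)$ goes over all words $w$ of length $i-1$ that are unfair for $\mu_{i,z}$, and over all $c\in[s]$. There is exactly one output $y$ that begins with $wc$ and satisfies $z\in P_{i+1}(y)\times\cdots\times P_r(y)$. The inspector sends it the number
\[
\delta_{i,z}(y)=\frac1{s^2}\sum_{a\in[s^2]}\mu_{i,z}(a)-\frac1s\sum_{a\in P_i(y)}\mu_{i,z}(a).
\]
By \eqref{fair}, the inspector sends at most $s^3$ messages.

Now fix an output $y$. For $0\le i\le r$, let $H_i$ be the mean of the bits on $[s^2]^i\times P_{i+1}(y)\times\cdots\times P_r(y)$. The output knows $H_0$ and wants to know $H_r$. We have
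\[
H_r=H_0+\sum_{i=1}^r(H_i-H_{i-1})
=H_0+\sum_{i=1}^r\frac1{s^{r-i}}\sum_{z\in P_{i+1}(y)\times\cdots\times P_r(y)}\delta_{i,z}(y).
\]
If a term satisfies $|\delta_{i,z}(y)|>\epsilon$, then $y_1\ldots y_{i-1}$ is unfair for $\mu_{i,z}$, so this term was sent to $y$. The output replaces the terms that it did not receive by $0$, and errs by at most $r\epsilon=1/10$.
\end{proof}

We also need a disperser and a superimposed code.

\begin{lem}\label{families}
Let $B$ be a set of at most $n$ points and let $d\ge3\log(2n)$ be an integer.
\begin{enumerate}
\item[(a)] For every positive integer $M$ there are sets $\Gamma(u)\subseteq[M]$, $u\in B$, of size at most $d$, such that the sets of any $M$ distinct points together contain at least $2M/3$ elements.
\item[(b)] For all positive integers $Q$ and $J\ge dQ^2$ there are sets $F_1,\ldots,F_J\subseteq B$ such that whenever $v\in\Lambda\subseteq B$ and $|\Lambda|\le Q$, some $y$ satisfies $F_y\cap\Lambda=\{v\}$.
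\end{enumerate}
\end{lem}
\begin{proof}
For (a), let each $\Gamma(u)$ consist of $d$ independent uniform elements. The probability that the sets of some $M$ points all lie in a set of size less than $2M/3$ is at most $n^M2^M(2/3)^{dM}<1$.

For (b), put each point in each $F_y$ independently with probability $1/Q$. Then $\Pr(F_y\cap\Lambda=\{v\})\ge1/(eQ)$. There are at most $n^Q$ pairs $(v,\Lambda)$, and $n^Qe^{-J/(eQ)}<1$.
\end{proof}

We now fix the parameters for this section and the next. Let $r_0=10$ and $r_i=r_{i-1}+\lfloor r_{i-1}/10\rfloor$, and let $h$ be the first index with $r_h\ge\log_2m$. Put
\begin{gather*}
L=\bigl\lceil e^{(\log\log N)^2}\bigr\rceil,\qquad n_i=L^{2^i},\qquad n=n_h,\\
d=\lceil3\log(2n)\rceil,\qquad s=d^6,\qquad M_i=s^{2r_i},\qquad g=M_0=d^{120}.
\end{gather*}
We have $r_h=O(\log\log N)$, and since $r_i\ge\frac{21}{20}r_{i-1}$ we have $h=O(\lambda)$. Hence $(\log\log N)^2\le d\le(\log\log N)^{O(1)}$, and
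\begin{equation}\label{sizes}
\log g=O(\lambda),\qquad 2^{h+1}\le d,\qquad r_h\le d\le s^{1/4},\qquad m^2\le M_h\le L^{o(1)}.
\end{equation}
The last bound holds because $\log M_h=O(\lambda\log\log N)$.

Let $U=[L]^{2^h}$, a set of $n$ \emph{points}. For $0\le i\le h$, cut the $2^h$ coordinates into consecutive intervals of length $2^i$. An \emph{$i$-box} is obtained by letting the coordinates in one of these intervals vary and fixing all the others. It has $n_i$ points, and $U$ is the only $h$-box. For $i\ge1$, an $i$-box is an $n_{i-1}\times n_{i-1}$ square whose rows and columns are $(i-1)$-boxes. Every $(i-1)$-box is a row or a column of exactly one $i$-box, its \emph{parent}. Each point lies in fewer than $2^{h+1}\le d$ boxes.

Every box will have its own \emph{staff} of agents. We allow an arbitrary collection of boxes to be \emph{broken}, which means that their agents do nothing. We also allow a set $S\subseteq U$ of \emph{silent} points, which send nothing. Neither is known in advance.

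\begin{prop}\label{cover}
There is a deterministic three-round protocol, with at most $3M_h$ agents per box, in which every point and every agent sends at most $g$ messages, all of them to agents. At the end every agent names at most $g$ points. If $|S|\le m$, then every point of $S$ is named by some agent or lies in a broken box.
\end{prop}
\begin{proof}
We first describe the staffs. An $i$-box with $i<h$ has the $M_i$ cells and the inspectors of Lemma~\ref{majority}, with $r=r_i$. An $i$-box with $i\ge1$ has $s^{r_{i-1}}$ agents called \emph{servers}, which act as the outputs for all of its rows and columns simultaneously. A $0$-box has a single server.

In the first round, every point $u\notin S$ writes to the servers of the $0$-boxes containing it. For every $i$-box $B$ with $u\in B$ and $i<h$, it also writes to the cells $\Gamma(u)$ of $B$, where $\Gamma$ is given by Lemma~\ref{families}(a) with $M=M_i$. This makes at most $d(d+1)\le g$ messages. A cell takes the bit $1$ if some point that should have written to it did not, and the bit $0$ otherwise. Thus the mean of the bits of $B$ is at least $2/3$ if $|S\cap B|\ge M_i$, and at most $1/3$ if $|S\cap B|\le M_i/(3d)$.

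In the next two rounds, each such box $B$ that is not broken runs the protocol of Lemma~\ref{majority}. A server of its parent \emph{flags} $B$ if it hears from the cells of $B$ and its estimate exceeds $1/2$. Provided that the parent is not broken, we get the following.
\begin{enumerate}
\item[(i)] If $B$ is not broken and $|S\cap B|\ge M_i$, then every server of the parent flags $B$.
\item[(ii)] If $|S\cap B|\le M_i/(3d)$, then no server of the parent flags $B$.
\end{enumerate}
Between these two thresholds the servers may disagree.

Only servers name points. The server of a $0$-box $B$ knows $S\cap B$, and names all of its points if there are at most $M_0=g$ of them. For an $i$-box $B$ with $i\ge1$, put $Q=(3dM_i/M_{i-1})^2$. Then
\[
dQ^2=81d^5s^{8\lfloor r_{i-1}/10\rfloor}\le s^{1+8\lfloor r_{i-1}/10\rfloor}\le s^{r_{i-1}},
\]
so Lemma~\ref{families}(b) provides a set $F_y\subseteq B$ for every server $y$ of $B$. Let $\Lambda_y$ be the set of points of $B$ whose row and column are both flagged by $y$. If $F_y\cap\Lambda_y$ consists of a single point, then $y$ names it.

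Call a point \emph{covered} if it is named or lies in a broken box. We prove by induction on $i$ that if $B$ is an $i$-box with $|S\cap B|\le M_i$, then every $v\in S\cap B$ is covered. Since $m\le M_h$, the case $i=h$ is the proposition.

We may assume that $B$ is not broken, and then the case $i=0$ is clear. Let $i\ge1$. If the row or the column of $v$ in $B$ is broken, then $v$ is covered. If one of them has at most $M_{i-1}$ points of $S$, then $v$ is covered by induction. Otherwise (i) gives $v\in\Lambda_y$ for every server $y$ of $B$.

Let $\Lambda$ be the set of points of $B$ whose row and column both have more than $M_{i-1}/(3d)$ points of $S$. There are at most $3dM_i/M_{i-1}$ such rows, and the same holds for columns, so $|\Lambda|\le Q$. By (ii), $\Lambda_y\subseteq\Lambda$ for every $y$. Choose $y$ with $F_y\cap\Lambda=\{v\}$. Then $F_y\cap\Lambda_y=\{v\}$, so $y$ names $v$.
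\end{proof}

\section{The Box Algorithm}\label{sec:box}

To use Proposition~\ref{cover}, we have to build the agents from nodes that may be inactive, without slowing down the spread of the information. This is possible because a box is much larger than its staff, so the staff can be woken and tested long before the end.

A \emph{segment} is a unit of order $g$. A \emph{block} consists of $n$ segments, which we identify with the points of $U$, so every block has its own boxes and agents. A \emph{region} consists of $R=\lceil e^{d^3}\rceil$ blocks. Nodes in segments are called \emph{ordinary}. Put $G=3M_hg^3$, so that $m^2\le G\le L^{o(1)}$ by \eqref{sizes}. To every region we attach the following disjoint sets of \emph{special} nodes:
\begin{itemize}
\item for each agent, an \emph{inbox} of $g$ nodes;
\item for each box, an \emph{office}, which is a unit of order $G$;
\item for each $0\le i\le h$, an \emph{$i$-reserve}, which is a unit of order $n$. A fixed set of $G$ of its nodes are its \emph{relays}.
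\end{itemize}
We form as many regions, together with their special nodes, as fit among the nodes other than the source. The $N^{o(1)}$ nodes that are left over are also called special.

Let $V$ be the set of ordinary nodes, let $W_i$ be the union of the offices of all $i$-boxes, and let $W_*$ consist of the reserves and the leftover nodes. A region has at most $Rnd/n_i$ boxes of level $i$, each with at most $2G^2$ nodes in its office and inboxes. Its reserves have $(h+1)n^2\le e^d$ nodes in all. Therefore
\begin{equation}\label{counts}
|V|=(1-o(1))N,\qquad |W_i|\le NL^{o(1)}/n_i,\qquad |W_*|\le Ne^{-d^3/2}.
\end{equation}

Some messages below are \emph{repair messages}. They deliver the information, but the recipient goes on acting as if it had not received them. A node that has received any other message is awake.

\subsection*{The first phase}

The source begins by writing to $\lceil\lambda\rceil$ distinct ordinary nodes. Then come $\tau=\lceil\log_{1+p}N\rceil$ \emph{push steps}, in each of which every awake ordinary node writes to a uniformly random node of $V$. Let $k_t$ be the number of awake ordinary nodes after $t$ push steps.

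\begin{lem}\label{growth}
With high probability, $k_t\ge\min\{(1+p)^t,\beta N\}$ for all $0\le t\le\tau$.
\end{lem}
\begin{proof}
Put $x_0=p\lambda/2$. With high probability $k_0\ge x_0$ and $V$ has at least $p|V|-N^{2/3}$ active nodes. Fix statuses for which this holds. As long as $x_t<\beta N$, define
\[
\epsilon_t=3x_t/N+2N^{-1/3}+x_t^{-1/3},\qquad x_{t+1}=(1+p-\epsilon_t)x_t.
\]
By induction $\epsilon_t\le p/2$, so $x_t$ grows at least geometrically. It follows that $\sum x_t^{-1/3}=o(1)$ and $\sum\epsilon_t=O(1)$. Hence $x_t=\Omega(x_0(1+p)^t)$, and so $x_t\ge(1+p)^t$ whenever $x_t$ is defined.

Suppose that $k_t\ge x_t$ and $x_t<\beta N$, and expose $\lceil x_t\rceil$ messages of the next push step one at a time. While fewer than $2x_t$ ordinary nodes are awake, each message wakes a new node with probability at least $q=p-2N^{-1/3}-3x_t/N$. So $k_{t+1}$ stochastically dominates $\min\{2x_t,\,x_t+\mathrm{Bin}(\lceil x_t\rceil,q)\}$. Chebyshev's inequality shows that $k_{t+1}<x_{t+1}$ with probability at most $x_t^{-1/3}$. Summing over $t$, with high probability $k_t\ge x_t$ up to and including the first $t$ with $x_t\ge\beta N$. After that $k_t\ge\beta N$.
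\end{proof}

Since $p<1$, we can fix $\kappa>0$ such that $\theta=(1+\kappa)\log_2(1+p)<1$. Put
\[
t_*=\tau-d^2,\qquad t_i=\tau-\lceil(1+\kappa)\log_2n_i\rceil\quad(0\le i\le h).
\]
We insert $h+2$ \emph{wake-up steps} between the push steps. For each $j\in\{*,0,\ldots,h\}$, right after push step $t_j$, every awake ordinary node writes to a uniformly random node of $W_j$. The reserves or offices in $W_j$ then organize, while the ordinary nodes go on with the push steps.

Call a box \emph{broken} if one of the inboxes of its staff has no active node. Once the office of an $i$-box has organized, the following takes place.
\begin{enumerate}
\item The chief of the office has a message sent to every node in the inboxes of the staff, and the active ones reply to the chief.
\item If the box is not broken, the chief appoints one active node in each inbox to be the corresponding agent. It gives each agent a private crew of $g^3$ nodes, taken from its own crew.
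\item If the box is broken, the chief appoints nobody. It has a report sent to all relays of the $i$-reserve of its region. Each active relay forwards all its reports, in one message, to the chief of the reserve.
\item If the chief of the reserve learns of at most $m$ broken boxes, it has a repair message sent to every node in the segments of these boxes.
\end{enumerate}

\begin{lem}\label{firstphase}
With high probability, the following hold at the end of push step $\tau$. All active special nodes are informed, and so are all active nodes in the segments of broken boxes. In every box that is not broken, each agent has been appointed and has its crew.
\end{lem}
\begin{proof}
By Lemma~\ref{growth} we may assume that $k_{t_*}\ge Ne^{-d^2}$ and $k_{t_i}\ge Nn_i^{-\theta}/2$. Since $n_i\ge L$ and $\theta<1$, \eqref{counts} gives $k_{t_j}\ge2|W_j|\log N$ for every $j$. So a given node of $W_j$ is missed by its wake-up step with probability at most $N^{-2}$, and with high probability none is missed.

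Apply Lemma~\ref{unit}, marking the active nodes. As $n\ge G\ge\log^2N$, with high probability every office and every reserve gets a chief, and every reserve has an active relay. A reserve organizes in $O(\log n)=O(d)$ steps, while $t_i-t_*\ge d^2-O(d)$. So the reserves are ready before any office is woken.

The crew of an office has at least $\rho^2G^2/4\ge G=3M_hg^3$ nodes, which is enough for all the private crews. By Lemma~\ref{crew}, organizing the office and carrying out items 1--3 take $O(\log G)=o(\log L)$ steps. Item 1 informs the active nodes of the inboxes.

Different boxes are broken independently, each with probability at most $3M_h(1-p)^g$. Over the $i$-boxes of one region, these probabilities add up to at most $e^{O(d^3)}(1-p)^g\le e^{-2}$. By Lemma~\ref{rare}, with high probability no reserve hears of more than $m$ broken boxes. Item 4 then requires at most $mn_ig^2$ messages, which is less than the size of the crew of the reserve. By Lemma~\ref{crew} it takes at most $\log_2n_i+o(\log L)$ steps.

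Altogether, the work for level $i$ ends within $\log_2n_i+o(\log L)\le\tau-t_i$ steps of its wake-up step.
\end{proof}

\subsection*{The second phase}

The second phase starts with one more push step, after which all the segments organize. A segment is \emph{good} if it gets a chief, and \emph{bad} otherwise. Recall that all active nodes of a good segment are informed.

\begin{lem}\label{fewbad}
With high probability, every block has at most $m$ bad segments.
\end{lem}
\begin{proof}
Let $v_1,v_2,\ldots$ be uniform elements of $V$ and let $Z$ be a Poisson variable with mean $\beta N/2$, all independent of each other, of the statuses and of the first phase. We realize the last push step by letting the $j$-th awake ordinary node write to $v_j$. Mark a node of $V$ if it is active and appears among $v_1,\ldots,v_Z$. The marks are independent and have probability $p(1-e^{-\beta N/(2|V|)})\ge\rho$.

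Since $ne^{-cg}\le e^{-2}$, Lemmas~\ref{unit} and~\ref{rare} show that with high probability every block has at most $m$ segments that are not rich. Also, with high probability $Z\le\beta N\le k_\tau$. In that case all marked nodes are awake, so all rich segments are good.
\end{proof}

Every block now runs the protocol of Proposition~\ref{cover}. A good segment is represented by its chief, and the bad segments form the set $S$. A sender does not know which node of an inbox was appointed, so each message for an agent is sent to all $g$ nodes of its inbox. Finally, every agent has a repair message sent to all nodes of the segments that it names. This completes the algorithm.

\begin{proof}[Proof of Theorem \ref{upper}]
Assume the conclusions of Lemmas~\ref{firstphase} and~\ref{fewbad}. The active special nodes and the active nodes of good segments are informed. By Proposition~\ref{cover}, a bad segment either lies in a broken box or is named by an agent. In both cases a repair message is sent to each of its nodes. So all active nodes are informed.

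The first phase lasts $\lceil\lambda\rceil+\tau+h+2$ steps. In the second phase, the segments organize in $O(\log g)$ steps. In each of the three rounds, a chief or an agent has at most $g^2$ messages to deliver and a crew of at least $\rho^2g^2/4$ nodes. At the end, an agent has at most $g^3$ repair messages to deliver and a crew of $g^3$ nodes. All these crews are disjoint, so by Lemma~\ref{crew} the second phase lasts $O(\log g)$ steps. Since $h$ and $\log g$ are both $O(\lambda)$, the total is $\log_{1+p}N+O(\lambda)$.
\end{proof}

\section{The Lower Bound}

Shortly before time $\log_{1+p}N$, most nodes have never been addressed. If all of those were inactive, most of them would not be addressed in the remaining steps either. We show that, apart from the influence of very few nodes, whether a node is addressed depends on only a few statuses. So for many nodes things go exactly as if all the new nodes were inactive.

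The notation of this section is independent of the previous two. We shall use the facts that $A_j(x)$ is nondecreasing in both $j$ and $x\ge1$, and that $A_j(x)\ge2^x$. Put
\[
T=\lfloor\log_{1+p}N+\alpha(N)/3\rfloor,\qquad \ell=\lfloor(\alpha(N)-5)/2\rfloor .
\]
Since $\ell\to\infty$, we may assume that $\ell\ge4$. Fix all the random choices of the algorithm, shared or private. Our estimates will be uniform in them. Let $I=I_{T-\ell}$. By Lemma~\ref{addressed},
\[
\E|I|\le N(1+p)^{2-\ell/3}/p=o(N/\ell),
\]
so with high probability $|I|\le N/(8\ell)$. Condition on the first $T-\ell$ steps and on the statuses in $I$, and assume that this bound holds. We renumber the times $T-\ell,\ldots,T$ as $0,\ldots,\ell$.

The \emph{state} of a node consists of its status and the record of all messages addressed to it so far, whether or not it could read them. What a node sends in a step is determined by its state. To \emph{remove} a node at time $t$ means to replace its state, from time $t$ on, by a fixed symbol, so that it sends nothing afterwards. A list of nodes with their removal times defines a \emph{modified execution}.

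\begin{lem}\label{sensitive}
For any statuses, removing $z$ nodes changes at most $3^\ell z$ of the states at time $\ell$. For any fixed list of removals, changing the status of one node outside $I$ changes at most $3^\ell$ of the states at time $\ell$.
\end{lem}
\begin{proof}
Compare the two executions, and let $\Delta$ be the set of nodes whose states differ at some time. One step later, the states can differ only at the nodes of $\Delta$, at their recipients in either execution, and at nodes that have just been removed in one execution only. There are at most $2|\Delta|$ such recipients. Both claims follow by induction.
\end{proof}

In the next lemma we look at statuses one after another, choosing the next one according to the values seen so far. The statuses outside $I$ that we have not looked at are called \emph{free}. Conditionally on what we have seen, they are still independent with their original distribution.

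\begin{lem}\label{reduce}
For each $0\le t\le\ell$ there is a procedure that looks at no more than $tN/(8\ell^2)$ statuses, and then produces an integer $a$ and a list of removals at times up to $t$, such that:
\begin{enumerate}
\item[(a)] $\ell\le a\le A_{2\ell+2}^{(t)}(\ell)$;
\item[(b)] at most $N/A_{2(\ell-t)+2}(a)$ nodes are removed;
\item[(c)] given the values seen, every node has a set of at most $a$ free statuses that determines its state at time $t$ in the modified execution.
\end{enumerate}
\end{lem}
\begin{proof}
At time $0$, the state of a node depends on no free status other than its own, so we take $a=\ell$ and remove nothing. Suppose that the procedure for some $t<\ell$ has ended with the integer $a$. Put $j=2(\ell-t)$ and $r=8\ell^2a2^a$. Define two increasing sequences by
\[
b_0=0,\qquad a_i=a(b_i+1),\qquad b_{i+1}=2^{a+1}A_j(a_i).
\]
With $y=A_j(a_i)\ge2^a\ge16$ we have $a_{i+1}\le y^4\le2^y\le A_j^{(2)}(a_i)$. Also $a\le 2r\le16a^32^a\le2^{2^a}\le A_{j+1}(a)$. So for every $i<r$,
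\begin{equation}\label{ack}
2A_j(a_i)\le a_r\le A_j^{(2r)}(a)\le A_{j+1}(2r)\le A_{j+1}^{(2)}(a)\le A_{j+2}(a).
\end{equation}

Draw an arrow from $u$ to $v$ if, for some values of the free statuses, $u$ writes to $v$ in step $t+1$ of the modified execution. By (c), there are at most $2^aN$ arrows. Hence there is an $i<r$ such that at most $2^aN/r$ arrows end at nodes whose in-degree lies in $(b_i,b_{i+1}]$. Look at all the statuses that determine the states of the tails of these arrows. There are at most $a2^aN/r=N/(8\ell^2)$ of them. Remove, at time $t+1$, all remaining nodes of in-degree greater than $b_{i+1}$. The new integer is $a_i$.

By \eqref{ack} we have $a\le a_i\le A_{2\ell+2}(a)$, which gives (a). Again by \eqref{ack}, the total number of removed nodes is at most
\[
\frac N{A_{j+2}(a)}+\frac{2^aN}{b_{i+1}}\le\frac N{A_j(a_i)},
\]
which gives (b).

For (c), a removed node has a constant state. A node with in-degree in $(b_i,b_{i+1}]$ receives messages that are now completely determined, so its state still depends on at most $a$ free statuses. The new state of any other node is determined by its own previous state and by those of at most $b_i$ other nodes, and hence by at most $a(b_i+1)=a_i$ free statuses.
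\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Apply Lemma~\ref{reduce} with $t=\ell$ and condition on the values seen. We have $\ell\le a\le A_{2\ell+3}(\ell)$. Since $2\ell+4<\alpha(N)$,
\[
2^{2^a}\le A_{2\ell+3}^{(3)}(\ell)\le A_{2\ell+4}(2\ell+4)<N.
\]
Put $q=p(1-p)^a$ and let $z$ be the number of removed nodes. Then $z\le N/A_2(a)\le N2^{-2^a}$. As $a\ge\ell\to\infty$, we get $3^\ell z\le qN/8$ for large $N$.

Let $F$ be the set of nodes whose status is not free, so that $|F|\le N/(4\ell)$. Consider the modified execution in which all nodes outside $F$ are inactive. At most $\ell|F|\le N/4$ messages are sent in its $\ell$ steps. So at least $N-N/4-|F|-z\ge3N/8$ nodes lie outside $F$, are not removed, and are never addressed. Let $Y$ be the set of these nodes.

Now let the free statuses be random. For $v\in Y$, let $E_v$ be the event that $v$ is never addressed in the modified execution. This event is determined by the final state of $v$, and hence by at most $a$ free statuses. It occurs when all of these are inactive, so $\Pr(E_v)\ge(1-p)^a$. Moreover, $E_v$ does not depend on the status of $v$, which affects no message until after $v$ has been addressed. So the number $X$ of nodes of $Y$ that are active and never addressed satisfies $\E X\ge3qN/8$.

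By Lemma~\ref{sensitive}, changing one free status changes $X$ by at most $3^\ell$. The bounded differences inequality \cite{McDiarmid} gives
\[
\Pr(X\le qN/8)\le\exp\left(-\frac{q^2N}{8\cdot9^\ell}\right).
\]
This tends to $0$, because $\ell\le a\le\log_2\log_2N$. By Lemma~\ref{sensitive} again, the true execution ends with at least $X-3^\ell z\ge X-qN/8$ uninformed active nodes. With high probability this number is positive.
\end{proof}

\section{Non-adaptive Algorithms}

In a non-adaptive algorithm, each node has a fixed set of possible senders. It is enough to find an active node whose possible senders in the last steps are all inactive.

\begin{proof}[Proof of Theorem \ref{nonadaptive}]
Fix $0<\epsilon<1$ and all the random choices of the algorithm. Put
\[
t_0=\left\lfloor\log_{1+p}\frac N{\log^3N}\right\rfloor,\qquad
T=\left\lfloor\log_{1+p}N+\frac{(1-\epsilon)\log N}{-\log(1-p)}\right\rfloor,\qquad \ell=T-t_0 .
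\]
By Lemma~\ref{addressed}, with high probability $|I_{t_0}|\le N/\log^2N$. Condition on the first $t_0$ steps and on the statuses in $I_{t_0}$, and assume that this bound holds.

Let $C(v)$ be the set of nodes other than $v$ that may write to $v$ in steps $t_0+1,\ldots,T$. Each node belongs to at most $\ell$ of these sets. So their average size is at most $\ell$, and at least $\epsilon N/2$ nodes $v$ satisfy $|C(v)|\le(1+\epsilon)\ell$. Among the corresponding sets $C(v)\cup\{v\}$, at most $(\ell+1)|I_{t_0}|=o(N)$ meet $I_{t_0}$, and each one meets $O(\ell^2)$ others. We can therefore choose $\Omega(N/\log^2N)$ of them that are disjoint from each other and from $I_{t_0}$.

For each chosen $v$, the probability that $v$ is active and all nodes of $C(v)$ are inactive is at least
\[
p(1-p)^{(1+\epsilon)\ell}=N^{-1+\epsilon^2+o(1)}.
\]
These events are independent, so with high probability one of them occurs. The corresponding node is active and still uninformed at time $T$. Since $\epsilon$ was arbitrary, the theorem follows.
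\end{proof}

\end{document}
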